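\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vl}{\boldsymbol l}
\newcommand{\va}{\boldsymbol a}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\etot}{\varepsilon^{\mathrm{tot}}_{n,m}}
\DeclareMathOperator{\qoi}{QoI}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}

\title{Minimax Optimality of Learned Sparse Grid\\ Quadrature Rules Using NeuralODEs}
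\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning to integrate (LtI) approximates an expected value by pushing the $m$ nodes of a Clenshaw--Curtis sparse grid through a transport map learned from $n$ samples. For a positive $C^k$ target density on $[0,1]^d$ and a $C^r$ integrand, $r\le k$, Gottschalk, Partow and Riedlinger bound the error by $n^{-(k-1)/(d+2k-1)}+m^{-r/d}$, up to logarithms. We show for $d\ge2$ that composing their learned flow with a source-preserving $\mathrm{ReLU}^s$-neuralODE reduces the error to $n^{-1/2}+m^{-r/d-1/2}$. This rate is minimax optimal among all integration methods, and it holds for every target probability measure. The sparse grid, its weights and the learned distribution are unchanged. For integrands of mixed smoothness $r$ and a sufficiently smooth source, we obtain $n^{-1/2}+m^{-r-1/2}$, with a logarithmic factor in the second term. Hence the fast mixed rate does not require a product target. The proof rests on an additive property of the sparse grid weights: by merging nodes, the rule can emulate any stable quadrature rule with a small constant times $m$ nodes.
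\end{abstract}

\section{Introduction}

In uncertainty quantification one often needs the mean of an expensive quantity of interest $\qoi$ under a distribution $\mu$ that is known only through samples. There are then two budgets, the number $n$ of samples and the number $m$ of evaluations of $\qoi$. The \emph{learning to integrate} (LtI) method of Ernst, Gottschalk, Kowalewitz and Kr\"uger \cite{EGKK} spends the samples on learning a transport from a simple source $\nu$ to $\mu$. It then evaluates $\qoi$ at the images of the nodes of a sparse grid rule for $\nu$.

Gottschalk, Partow and Riedlinger \cite{GPR} proved that LtI is probably approximately correct (PAC) on $[0,1]^d$. Their transport is a neuralODE trained by maximum likelihood, analyzed with the theory of \cite{MRWZ}. For positive $C^k$ densities, $k\ge2$, and $\qoi\in C^r$, $1\le r\le k$, their main result \cite[Theorem 5.6]{GPR} gives, at fixed confidence, an error of order
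\begin{equation}\label{eq:old}
n^{-\frac{k-1}{d+2k-1}}\sqrt{\log n}+m^{-r/d}(\log m)^{(d-1)(r/d+1)}.
\end{equation}
For product targets and $\qoi\in C^k_{\mathrm{mix}}$, a quantile transport gives \cite[Theorem 6.6]{GPR}
\begin{equation}\label{eq:oldmix}
n^{-1/2}(\log m)^{d-1}+m^{-k}(\log m)^{(d-1)(k+1)}.
\end{equation}
They also prove that diffeomorphisms preserving $C^k_{\mathrm{mix}}$ are diagonal up to a permutation, and infer that no transport architecture can reach the mixed rate for non-product targets.

Other analyses of transported rules likewise rely on the regularity of the composed integrand. Klebanov and Sullivan \cite{KS} transport sparse grids to mixture distributions, and transfer the rate to integrands whose pullback is sufficiently smooth. Zeng and Chen \cite{ZC} obtain the rate $m^{-1+\varepsilon}$ for randomized quasi-Monte Carlo points transported by flow matching, with importance weights that require the target density. For arbitrary measures, Aistleitner and Dick \cite{AD} prove the existence of equal-weight rules of first order, up to logarithms.

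We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
n^{-1/2}+m^{-r/d-1/2}
\end{equation}
for all $d\ge2$, with no assumption on $\mu$. We also obtain a bound at least as strong as \eqref{eq:oldmix} for every $\mu$. For the uniform source, its quadrature term is smaller by a factor $m^{-1/2}$. The likelihood determines a transport only up to composition with a $\nu$-preserving map, and we use this freedom to merge nodes into clusters. The new ingredient is that the Clenshaw--Curtis weights can be partitioned into a constant times $m$ clusters with accurately prescribed sums (Theorem~\ref{thm:emulation}).

The other ingredients have a history. The rule that we emulate is a Monte Carlo rule with an interpolant as control variate. Its rate and the matching lower bound go back to Bakhvalov \cite{Bak}; see also \cite{KR}. The mean of the control variate is estimated from a larger sample, as in multifidelity Monte Carlo \cite{PWG}. Thus \eqref{eq:new} is the classical benchmark for rules with \emph{free} weights, and our result is that LtI attains it with its \emph{prescribed} weights. Volume-preserving diffeomorphisms act transitively on finite configurations by a theorem of Boothby \cite{Boo}. A version for divergence-free neuralODEs is given in \cite{ACZL}, where the invariance of the generated law under source-preserving maps is also noted. We prove the quantitative form needed on the cube. Our count of subset sums follows the pattern of the circle method.

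Section~\ref{sec:lti} fixes the setting. Section~\ref{sec:grid} proves the emulation theorem, and Section~\ref{sec:flow} constructs the flow. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:pac}. Section~\ref{sec:lower} gives lower bounds, and Section~\ref{sec:outlook} discusses limitations. Two Fourier-analytic lemmas are proved in the appendices.

\section{Learning to Integrate on the Cube}\label{sec:lti}

\subsection{Source, Target and Total Error}

Let $\Omega=[0,1]^d$. The data $X_1,\dots,X_n$ are i.i.d.\ with law $\mu$, an arbitrary Borel probability measure on $\Omega$. We admit the same sources as \cite[Theorem 5.6]{GPR}.

\begin{assumption}\label{ass}
The integers $d,k$ are at least $2$. The source $\nu$ has density $f_\nu(x)=\prod_{i=1}^d f_{\nu_i}(x_i)$, with strictly positive marginal densities $f_{\nu_i}\in C^k([0,1])$.
\end{assumption}

This assumption is in force throughout. The uniform source satisfies it for every $k$. Given the sparse grid rule $(\xi_j,w_j)_{j=1}^m$ for $\nu$ and a learned transport $\hat\Phi_n$, the total error is
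\[
\etot(\qoi)=\Big|\int_\Omega\qoi\dd\mu-\sum_{j=1}^m w_j\qoi\big(\hat\Phi_n(\xi_j)\big)\Big|.
\]
The transport must not depend on $\qoi$.

\subsection{Smoothness Spaces and Notation}

For $r\in\N$, the norm of $C^r=C^r_{\mathrm{iso}}$ is the maximum of $\|\partial^\beta g\|_\infty$ over $\sum_i\beta_i\le r$. For $C^r_{\mathrm{mix}}$ the maximum is over $\max_i\beta_i\le r$. The derivatives involved are required to be continuous on $\Omega$. We set
\[
\rho_{\mathrm{iso}}(m)=m^{-r/d},\qquad \rho_{\mathrm{mix}}(m)=m^{-r}(\log m)^{(d-1)(r+1)}.
\]
We write $Q(g)=\int g\dd Q$ for a signed measure $Q$. Constants $c,C>0$, and those implicit in $\asymp$, may depend on $d,k,\nu$ and on the fixed parameters $r,s,\Lambda$ used below. They never depend on $n$, $m$, $\mu$, $\qoi$ or the confidence level.

\section{Sparse Grid Weights on the Cube}\label{sec:grid}

\subsection{Sparse Grid Construction}

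We number the univariate Clenshaw--Curtis rules from zero. Let $U_0=\delta_{1/2}$ and $x(\theta)=(1-\cos\theta)/2$. For $l\ge1$ and $N=2^l$, the rule $U_l$ has nodes $x(\theta_j)$, where $\theta_j=j\pi/N$ and $0\le j\le N$. Each endpoint has weight $1/(2(N^2-1))$, and for $0<j<N$,
\begin{equation}\label{eq:cc}
U_l(\{x(\theta_j)\})=\frac1N\Big(1-2\sum_{p=1}^{N/2-1}\frac{\cos 2p\theta_j}{4p^2-1}-\frac{\cos N\theta_j}{N^2-1}\Big).
\end{equation}
Each $U_l$ is a probability measure whose weights are at most $2^{1-l}$. For $\vl\in\N_0^d$ let $|\vl|=\sum_i l_i$ and $U_{\vl}=\bigotimes_iU_{l_i}$. The Smolyak rule \cite{Smo,NR} of sparsity level $\ell$ is
\begin{equation}\label{eq:smolyak}
S_\ell=\sum_{\ell-d+1\le|\vl|\le\ell}(-1)^{\ell-|\vl|}\binom{d-1}{\ell-|\vl|}U_{\vl}.
\end{equation}
Let $\xi_1,\dots,\xi_m$, with $m=m_\ell$, be the distinct nodes of these tensor rules. As in \cite{GPR}, the weights for $\nu$ are $w_j=f_\nu(\xi_j)S_\ell(\{\xi_j\})$.

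The univariate nodes are nested. The \emph{level} of such a node is the least $l$ for which it belongs to $U_l$. Level $0$ consists of $1/2$, level $1$ of the endpoints, and level $l\ge2$ of the $2^{l-1}$ points $x(j\pi/2^l)$ with $j$ odd. The $\xi_j$ are exactly the points whose vector of levels satisfies $|\vl|\le\ell$. For $\ell\ge1$,
\begin{equation}\label{eq:facts}
m\asymp2^\ell\ell^{d-1},\qquad \sum_j|w_j|\le C\ell^{d-1},\qquad \Big|1-\sum_jw_j\Big|\le Cm^{-k}(\log m)^{(d-1)(k+1)}.
\end{equation}
The first two relations follow by counting. The third is the bound of Novak and Ritter \cite{NR},
\[
\Big|\int_\Omega g\dd x-S_\ell(g)\Big|\le Cm^{-k}(\log m)^{(d-1)(k+1)}\|g\|_{C^k_{\mathrm{mix}}},
\]
applied to $g=f_\nu$.

Some nodes will not be at our disposal. For $D\in\N$ let $\mathcal B_{\ell,D}$ be the set of $j$ such that $\xi_j\in\partial\Omega$ or the level vector of $\xi_j$ satisfies $|\vl|\le\ell-D$.

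\begin{lemma}[Boundary and coarse nodes]\label{lem:pinned}
For all $\ell,D\ge1$,
\[
\#\mathcal B_{\ell,D}+2^\ell\sum_{j\in\mathcal B_{\ell,D}}|w_j|\le C\big(\ell^{-1}+2^{-D/d}\big)m.
\]
\end{lemma}

\begin{proof}
A boundary node has a coordinate of level $1$, so there are at most $C2^\ell\ell^{d-2}$ of them. Since $U_{\vl}(\partial\Omega)\le2\sum_i4^{-l_i}$, summation in \eqref{eq:smolyak} bounds their total absolute weight by $C\ell^{d-2}$.

There are at most $C2^{-D}m$ coarse nodes. If $U_{\vl}$ occurs in \eqref{eq:smolyak}, then every coarse node has, for some $i$, an $i$th coordinate of level at most $l_i-D/d+1$. These nodes therefore have $U_{\vl}$-measure at most $C2^{-D/d}$. Finally, \eqref{eq:smolyak} has $O(\ell^{d-1})$ terms.
\end{proof}

\subsection{Subset Sums of the Weights}

Set $T_\ell=2^{\ell(k-1/(2d))}$. The first lemma says that a suitably drawn weight has no lattice structure at frequencies up to $T_\ell$.

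\begin{lemma}[Fourier decay; proof in Appendix~\ref{app:decay}]\label{lem:decay}
There are $A\ge1$ and $\gamma\in(0,1]$ such that, for all large $\ell$, some random index $J\in\{1,\dots,m\}$ has the following properties. We have $\PP(J=j)\le A/m$ for all $j$, and $Y=2^\ell w_J$ satisfies, with $T=T_\ell$,
\begin{equation}\label{eq:Y}
\E Y=0,\qquad A^{-1}\le|Y|\le A,\qquad |\E e^{\ii tY}|\le A|t|^{-\gamma}\quad(0<|t|\le T).
\end{equation}
\end{lemma}

\begin{lemma}[Local limit estimate; proof in Appendix~\ref{app:llt}]\label{lem:llt}
Given $A$ and $\gamma$, there are an integer $p\ge3$ and constants $R,T_0,c_1,C_1>0$ with the following property. If $T\ge T_0$ and $Z_q$ is a sum of $q$ independent copies of a variable satisfying \eqref{eq:Y}, then
\begin{align*}
\PP(|Z_p-\tau|\le R/T)&\ge c_1/T&&\text{for }|\tau|\le2,\\
\PP(|Z_q-\tau|\le R/T)&\le C_1/T&&\text{for }\tau\in\R,\ q\in\{p-2,p-1\}.
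\end{align*}
\end{lemma}

The number $p$ does not depend on $T$. So a bounded number of weights suffices to represent a prescribed value, even after a fixed proportion of the nodes has been used.

\begin{proposition}[Robust subset sums]\label{prop:subset}
There is $c_2>0$ such that the following holds for all large $\ell$. If $\mathcal U\subset\{1,\dots,m\}$ has at most $c_2m$ elements and $|a|\le2^{1-\ell}$, then some set $\mathcal C$ of $p$ indices outside $\mathcal U$ satisfies
\[
\Big|\sum_{j\in\mathcal C}w_j-a\Big|\le R\,2^{-\ell}/T_\ell.
\]
\end{proposition}

\begin{proof}
Draw independent copies $J_1,\dots,J_p$ of $J$, and let $E$ be the event $|\sum_iw_{J_i}-a|\le R2^{-\ell}/T_\ell$. By Lemma~\ref{lem:llt}, $\PP(E)\ge c_1/T_\ell$. Conditionally on any one or two of the indices, the probability of $E$ is at most $C_1/T_\ell$. Hence $E$ occurs with distinct indices outside $\mathcal U$ with probability at least
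\[
T_\ell^{-1}\big(c_1-pAC_1c_2-p^2AC_1/m\big).
\]
This is positive for $c_2=c_1/(2pAC_1)$ and large $\ell$.
\end{proof}

\subsection{Emulation of Quadrature Rules}

For a finitely supported signed measure $Q$ on $\Omega$, define
\[
\size_\ell(Q)=\#\operatorname{supp}Q+2^\ell|Q|(\Omega).
\]
Since $d\ge2$, we have $2^\ell=o(m)$. The second term is thus negligible compared with $m$ for rules whose absolute weights have a bounded sum.

\begin{theorem}[Emulation]\label{thm:emulation}
There are $c_0>0$ and $D\in\N$ such that the following holds for all large $\ell$. Let $Q(\Omega)=1$ and $\size_\ell(Q)\le c_0m$, and prescribe arbitrary points $y_j\in\Omega$ for $j\in\mathcal B_{\ell,D}$. Then the remaining points $y_j\in\Omega$ can be chosen so that every Lipschitz function $g$ satisfies
\begin{equation}\label{eq:emulation}
\Big|\sum_{j=1}^mw_jg(y_j)-Q(g)\Big|\le\Big|1-\sum_jw_j\Big|\,\|g\|_\infty+Cm^{-k}\Lip(g).
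\end{equation}
\end{theorem}

\begin{proof}
Put $c_0=c_2/(3p)$. Fix $D$ so that the bound of Lemma~\ref{lem:pinned} is at most $c_0m$ for large $\ell$, and write $\mathcal B=\mathcal B_{\ell,D}$.

\emph{Step 1: splitting.} Split each atom of mass $a$, in $Q$ and in the prescribed part, into $\lceil2^\ell|a|\rceil$ equal pieces. This gives
\[
Q-\sum_{j\in\mathcal B}w_j\delta_{y_j}=\sum_{i=1}^Nb_i\delta_{z_i},\qquad |b_i|\le2^{-\ell},\quad 1\le N\le2c_0m,
\]
where the $z_i$ may repeat. Divide $\Omega$ into $\lceil N^{1/d}\rceil^d$ equal cubes, and list the $z_i$ cube by cube along a path through adjacent cubes. Then $\sum_{i<N}|z_{i+1}-z_i|\le Cm^{1-1/d}$.

\emph{Step 2: clustering.} We successively choose disjoint $p$-element sets $\mathcal C_1,\dots,\mathcal C_{N-1}$ outside $\mathcal B$. We require the accumulated errors
\[
e_0=0,\qquad e_i=e_{i-1}+\sum_{j\in\mathcal C_i}w_j-b_i
\]
to satisfy $|e_i|\le R2^{-\ell}/T_\ell$. Proposition~\ref{prop:subset} with $a=b_i-e_{i-1}$ provides $\mathcal C_i$. Indeed, $|a|\le2^{1-\ell}$ once $T_\ell\ge R$, and at most $\#\mathcal B+pN\le c_2m$ indices are excluded. Let $\mathcal C_N$ consist of all unused indices outside $\mathcal B$, and define $e_N$ by the same formula. Since $\sum_ib_i=1-\sum_{j\in\mathcal B}w_j$, we get $e_N=\sum_jw_j-1$.

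\emph{Step 3: summation by parts.} Set $y_j=z_i$ for $j\in\mathcal C_i$. Then
\[
\sum_jw_jg(y_j)-Q(g)=\sum_{i=1}^N(e_i-e_{i-1})g(z_i)=e_Ng(z_N)+\sum_{i<N}e_i\big(g(z_i)-g(z_{i+1})\big).
\]
The last sum is at most $C2^{-\ell}T_\ell^{-1}m^{1-1/d}\Lip(g)$ in modulus. By \eqref{eq:facts}, the factor $2^{-\ell}T_\ell^{-1}m^{1-1/d}$ has the order of $m^{-k-1/(2d)}$ times a power of $\log m$. It is therefore at most $Cm^{-k}$.
\end{proof}

\section{Source-Preserving Transport}\label{sec:flow}

Fix an integer $s\ge2$ and let $\eta_s(y)=\max(y,0)^s$. We use vector fields
\begin{equation}\label{eq:ansatz}
v(x,t)=\frac{\chi_d(x)\odot f_{\mathrm{NN}}(x,t)}{f_\nu(x)},\qquad \chi_d(x)=\big(x_i(1-x_i)\big)_{i=1}^d,
\end{equation}
where $f_{\mathrm{NN}}$ is a feedforward network with activation $\eta_s$ and $\odot$ is the coordinatewise product. Apart from the known factor $1/f_\nu$, which equals one for the uniform source, this is the ansatz of \cite{GPR,MRWZ}.

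\begin{proposition}[Moving the nodes]\label{prop:flow}
Let $\ell\ge1$ and $0<\varepsilon<1$, and assign a point $y_j\in\Omega$ to each interior node $\xi_j$. There is a field \eqref{eq:ansatz} whose time-one flow $\Psi$ is the identity near $\partial\Omega$ and satisfies
\[
\Psi_*\nu=\nu,\qquad |\Psi(\xi_j)-y_j|<\varepsilon\quad\text{for all interior nodes }\xi_j.
\]
The network has depth at most $C$. Its width and its number of nonzero parameters are at most $Cm$, and the parameters are bounded by $(m/\varepsilon)^C$.
\end{proposition}

\begin{proof}
The indices $i,j$ range over the interior nodes. These have distance at least $4^{-\ell}\ge m^{-2}$ from each other and from $\partial\Omega$.

\emph{Step 1: general position.} Put $\varepsilon'=\varepsilon/(4d)$. The open $\varepsilon$-ball about $y_j$ contains an open cube in $\Omega$ of side $\varepsilon'$, at distance at least $\varepsilon'$ from $\partial\Omega$. Draw $y_j'$ uniformly from this cube, independently for each $j$. Let $\Gamma_j$ be the line through $\xi_j$ and $y'_j$.

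Since $d\ge2$, the point $y_i'$ lies within distance $h$ of a given line with probability at most $Ch/\varepsilon$. This bounds $\PP(\dist(y_i',\Gamma_j)\le h)$ for $i\ne j$. Next suppose that $\dist(\xi_i,\Gamma_j)\le h$. Computing the area of the triangle $\xi_i\xi_jy'_j$ in two ways shows that $y_j'$ lies within $Chm^2$ of the line through $\xi_i$ and $\xi_j$. This has probability at most $Chm^2/\varepsilon$. For $h=c\varepsilon m^{-4}$ with small $c$, a union bound gives a choice with $y'_j\ne\xi_j$ and
\begin{equation}\label{eq:sep}
\dist(\xi_i,\Gamma_j)>h,\qquad\dist(y_i',\Gamma_j)>h\qquad(i\ne j).
\end{equation}
For small $c$, each segment $[\xi_j,y_j']$ also has distance more than $2h$ from $\partial\Omega$.

\emph{Step 2: moving one node.} Fix $j$. Write $y_j'-\xi_j=\lambda e$ with $\lambda>0$ and $|e|=1$, and let $z=x-\xi_j$. Define
\[
q_1=h^2-|z|^2+(z\cdot e)^2,\qquad q_2=(z\cdot e+h)(\lambda+h-z\cdot e),\qquad b=\prod_{a=1}^dx_a(1-x_a),
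\]
and
\[
\varphi=b^2\eta_s(q_1)^2\eta_s(q_2)^2,\qquad u_j=(d-1)\varphi e+(z\cdot\nabla\varphi)e-(e\cdot\nabla\varphi)z.
\]
The field $u_j$ is the row-wise divergence of the antisymmetric $C^3$ matrix $\varphi\,(ez^\top-ze^\top)$, so $\operatorname{div}u_j=0$. Its support lies in the interior of $\Omega$ and within distance $h$ of $\Gamma_j$. On $\Gamma_j$ it equals $(d-1)\varphi e$, and $\varphi\ge h^{8s+2d}$ on $[\xi_j,y_j']$. The flow of $u_j/f_\nu$ therefore carries $\xi_j$ to $y_j'$ in time
\[
\tau_j=\frac1{d-1}\int_0^\lambda\frac{f_\nu}{\varphi}(\xi_j+te)\dd t\le Ch^{-8s-2d}.
\]
By \eqref{eq:sep}, it fixes $\xi_i$ and $y_i'$ for all $i\ne j$.

\emph{Step 3: concatenation.} Let $\beta_j(t)$ be the multiple of $\eta_s((mt-j+1)(j-mt))$ with integral one. It is supported in $[(j-1)/m,j/m]$. The field
\[
v(x,t)=f_\nu(x)^{-1}\sum_j\tau_j\beta_j(t)u_j(x)
\]
performs the moves one after another, so $\Psi(\xi_j)=y_j'$. It is $C^1$ and satisfies $\operatorname{div}(f_\nu v)=0$. Liouville's theorem gives $\Psi_*\nu=\nu$.

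\emph{Step 4: the network.} We have $\nabla(\eta_s(q)^2)=2s\,\eta_s(q)q^{s-1}\nabla q$. Hence each component of $u_j$ is $b$ times a polynomial of bounded degree in $x$, $\eta_s(q_1)$ and $\eta_s(q_2)$. In particular, the corresponding component of $\chi_d$ can be factored out. Now $y^s=\eta_s(y)+(-1)^s\eta_s(-y)$, and the translates $(y+a)^s$, $a=0,\dots,s$, span the polynomials of degree at most $s$. So one hidden layer of fixed width computes $y$ and $y^2$ exactly, and by polarization also products. Each summand of $f_{\mathrm{NN}}$ is thus a network of fixed size, with parameters bounded by a power of $m/\varepsilon$. Place these networks in parallel and add their outputs.
\end{proof}

\section{Optimal PAC Learnability of Sparse Grid Integration}\label{sec:pac}

Fix $r\in\N$ and $\sigma\in\{\mathrm{iso},\mathrm{mix}\}$.

\subsection{Interpolation and Estimator}

We need standard interpolation operators, with some care about their norms.

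\begin{lemma}[Interpolation]\label{lem:interp}
For all large $\ell$ there is an operator $Pg=\sum_{i=1}^Ng(x_i)\psi_i$ on $C(\Omega)$ such that $P1=1$,
\[
N+2^{\ell+1}\|P\|\le c_0m/2,\qquad\text{and}\qquad\|g-Pg\|_\infty\le C\rho_\sigma(m)\|g\|_{C^r_\sigma}\quad(g\in C^r_\sigma).
\]
Here $\|P\|=\sup_x\sum_i|\psi_i(x)|$.
\end{lemma}

\begin{proof}
Let $I_K$ be piecewise interpolation of degree $r$ on $K$ equal subintervals of $[0,1]$, with $r+1$ equidistant nodes in each, including the endpoints. Then $\|I_K\|\le C_r$ and $\|g-I_Kg\|_\infty\le C_rK^{-r}\|g^{(r)}\|_\infty$.

For $\sigma=\mathrm{iso}$, take $P=I_K^{\otimes d}$ with $K=\lfloor cm^{1/d}\rfloor$ and $c$ small. The size bound follows from $2^\ell=o(m)$, and the error bound by telescoping over the coordinates.

For $\sigma=\mathrm{mix}$, take an integer $b\ge2$. Put $\Delta_0=I_1$, $\Delta_l=I_{b^l}-I_{b^{l-1}}$, $\Delta_{\vl}=\bigotimes_i\Delta_{l_i}$ and $q=\lfloor\ell/\log_2b\rfloor$. Define
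\[
P=\sum_{|\vl|\le q}\Delta_{\vl}=\sum_{\vl'\in\N_0^{d-1},\ |\vl'|\le q}\Delta_{\vl'}\otimes I_{b^{q-|\vl'|}}.
\]
The second expression gives $N+2^{\ell+1}\|P\|\le C_{r,d}2^\ell(q+1)^{d-1}$, with $C_{r,d}$ independent of $b$. By \eqref{eq:facts}, we can fix $b$ so large that this is at most $c_0m/2$ for all large $\ell$. The univariate estimate, applied in each variable, gives $\|\Delta_{\vl}g\|_\infty\le Cb^{-r|\vl|}\|g\|_{C^r_{\mathrm{mix}}}$. Since $g=\sum_{\vl}\Delta_{\vl}g$, the error bound follows from
\[
\sum_{|\vl|>q}b^{-r|\vl|}\le C2^{-r\ell}\ell^{d-1}\le C\rho_{\mathrm{mix}}(m).\qedhere
\]
\end{proof}

Let $\hat\mu_i$ be the empirical measure of $X_1,\dots,X_i$. Put $M=\lfloor c_0m/4\rfloor$ and $M'=\min(M,n)$, and define a signed measure $Q_\ell$ by
\begin{equation}\label{eq:Q}
Q_\ell(g)=\hat\mu_n(Pg)+\hat\mu_{M'}(g-Pg).
\end{equation}
It has total mass one, and for large $\ell$,
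\[
\size_\ell(Q_\ell)\le M+2^\ell+N+2^{\ell+1}\|P\|\le c_0m.
\]
Fix $\ell_0$ such that this estimate, $M\ge1$, Lemma~\ref{lem:interp} and Theorem~\ref{thm:emulation} hold for $\ell\ge\ell_0$.

Let $\Phi_n$ be any transport estimator whose values are $\Lambda$-Lipschitz homeomorphisms of $\Omega$. The maximum likelihood flow of \cite{GPR} qualifies by Gronwall's inequality, because its vector field is bounded in $C^1$ uniformly in $n$. The identity also qualifies. Choose a top level $\ell^*\ge1$ and let
\[
\mathcal L=\{\ell^*,\ell^*-D,\ell^*-2D,\dots\}\cap\N.
\]
We construct one correction that serves all levels in $\mathcal L$.

Go through the levels $\ell\in\mathcal L$ with $\ell\ge\ell_0$ in increasing order. At each, apply Theorem~\ref{thm:emulation} to $(\Phi_n^{-1})_*Q_\ell$, which has the same mass and size as $Q_\ell$. A node in $\mathcal B_{\ell,D}$ keeps the image it received at level $\ell-D$, if it received one. Otherwise we prescribe $y_j=\xi_j$. No image is ever changed, and boundary nodes are their own images.

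Finally, let $\Psi_n$ be the flow of Proposition~\ref{prop:flow} for the images at level $\ell^*$, with $\varepsilon=m_{\ell^*}^{-k-1}$. If $\ell^*<\ell_0$, let $\Psi_n$ be the identity. The estimator is
\begin{equation}\label{eq:estimator}
\hat\Phi_n=\Phi_n\circ\Psi_n.
\end{equation}
All choices can be made measurably in the sample. For the clusters, take the first admissible set in a fixed list. The conditions on the points $y'_j$ are open, so take the first admissible rational tuple.

\subsection{Error Decomposition}

\begin{lemma}[Decomposition of the total error]\label{lem:split}
For $\ell\in\mathcal L$ with $\ell\ge\ell_0$, every sample and every $\qoi\in C^1$,
\[
\etot(\qoi)\le|\mu(\qoi)-Q_\ell(\qoi)|+C\|\qoi\|_{C^1}\,m^{-k}(\log m)^{(d-1)(k+1)}.
\]
\end{lemma}

\begin{proof}
The function $g=\qoi\circ\Phi_n$ satisfies $\|g\|_\infty+\Lip(g)\le C\|\qoi\|_{C^1}$. Its integral against $(\Phi_n^{-1})_*Q_\ell$ is $Q_\ell(\qoi)$. Apply \eqref{eq:emulation} and \eqref{eq:facts}. Replacing $y_j$ by $\Psi_n(\xi_j)$ changes the quadrature sum by at most $\varepsilon\Lip(g)\sum_j|w_j|\le Cm^{-k}\Lip(g)$.
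\end{proof}

This bound is deterministic, and $Q_\ell$ does not involve $\Phi_n$. It is therefore harmless that both are computed from the same sample.

\subsection{Learning Error}

\begin{lemma}[PAC bound for the emulated rule]\label{lem:learning}
For $\ell\ge\ell_0$, $\qoi\in C^r_\sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\mu(\qoi)-Q_\ell(\qoi)|\le\|\qoi\|_\infty\sqrt{\frac{2\log(2/\delta)}n}+C\|\qoi\|_{C^r_\sigma}\,\rho_\sigma(m)\min\Big\{1,\sqrt{\frac{\log(2/\delta)}m}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $g=\qoi-P\qoi$ and $a_i=\mathbf 1_{\{i\le M'\}}/M'-1/n$. Then
\[
Q_\ell(\qoi)=\sum_{i=1}^n\Big(\frac{\qoi(X_i)}n+a_ig(X_i)\Big),\qquad\sum_ia_i=0,\qquad\sum_ia_i^2=\frac1{M'}-\frac1n\le\frac1M.
\]
The sum has mean $\mu(\qoi)$. Its terms are independent and bounded by $B_i=\|\qoi\|_\infty/n+|a_i|\|g\|_\infty$. By Hoeffding's inequality \cite{Hoe}, with probability at least $1-\delta$ it deviates from its mean by at most
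\[
\Big(2\log(2/\delta)\sum_iB_i^2\Big)^{1/2}\le\sqrt{2\log(2/\delta)}\,\Big(\frac{\|\qoi\|_\infty}{\sqrt n}+\frac{\|g\|_\infty}{\sqrt M}\Big).
\]
With Lemma~\ref{lem:interp}, this proves the claim if $\log(2/\delta)\le m$. Otherwise apply Hoeffding's inequality to $\hat\mu_n(\qoi)$ alone, and use $|\sum_ia_ig(X_i)|\le2\|g\|_\infty$.
\end{proof}

\subsection{Main PAC Bound}

\begin{theorem}[PAC bound for LtI with an arbitrary target]\label{thm:main}
Let Assumption~\ref{ass} hold. Fix integers $r\ge1$ and $s\ge2$, a type $\sigma\in\{\mathrm{iso},\mathrm{mix}\}$ and $\Lambda\ge1$. There are $C>0$ and $D\in\N$, depending only on $(d,k,\nu,r,s,\Lambda)$, with the following property. For all $n,\ell^*\in\N$ and every estimator $\Phi_n$ with values in the $\Lambda$-Lipschitz homeomorphisms of $\Omega$, the transport $\hat\Phi_n=\Phi_n\circ\Psi_n$ of \eqref{eq:estimator} satisfies:
\begin{enumerate}
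\item[(a)] The learned distribution is unchanged: $(\hat\Phi_n)_*\nu=(\Phi_n)_*\nu$.
\item[(b)] The map $\Psi_n$ is the time-one flow of a $\mathrm{ReLU}^s$ field \eqref{eq:ansatz} of depth at most $C$. Its width and number of nonzero parameters are at most $Cm_{\ell^*}$, and its parameters are bounded by $m_{\ell^*}^C$.
\item[(c)] Let $\ell\ge1$ be one of $\ell^*,\ell^*-D,\ell^*-2D,\dots$, and let $m=m_\ell$. For every probability measure $\mu$ on $\Omega$, every $\qoi\in C^r_\sigma$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{aligned}
\etot(\qoi)\le{}&\|\qoi\|_\infty\sqrt{\frac{2\log(2/\delta)}n}
+C\|\qoi\|_{C^r_\sigma}\,\rho_\sigma(m)\min\Big\{1,\sqrt{\frac{\log(2/\delta)}m}\Big\}\\
&+C\|\qoi\|_{C^1}\,m^{-k}(\log m)^{(d-1)(k+1)}.
\end{aligned}
\end{equation}
\end{enumerate}
The last term of \eqref{eq:main} can be omitted if $\sigma=\mathrm{iso}$ and $r\le k$, if $\sigma=\mathrm{mix}$ and $r<k$, or if $\nu$ is uniform and the construction is run with $k=r+1$.
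\end{theorem}

\begin{proof}
Parts (a) and (b) follow from Proposition~\ref{prop:flow}. For $\ell\ge\ell_0$, part (c) combines Lemmas~\ref{lem:split} and~\ref{lem:learning}. For the finitely many levels $1\le\ell<\ell_0$, it follows from $\etot(\qoi)\le(1+\sum_j|w_j|)\|\qoi\|_\infty$ by enlarging $C$.

The minimum in \eqref{eq:main} is at least $cm^{-1/2}$. The middle term thus absorbs the last one if $k>r/d+1/2$ in the isotropic case, and if $k>r+1/2$ in the mixed case. Since $d,k\ge2$, these inequalities hold in the cases listed.
\end{proof}

\begin{corollary}[The general regime]\label{cor:general}
Let $d\ge2$, assume the hypotheses of \cite[Theorem 5.6]{GPR}, and let $\Phi_n$ be the maximum likelihood flow of that theorem. In particular, $\qoi\in C^r$ with $r=s-1\le k$. Then at the levels in Theorem~\ref{thm:main}(c), the corrected flow satisfies, with probability at least $1-\delta$,
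\[
\etot(\qoi)\le C\|\qoi\|_{C^r}\sqrt{\log(2/\delta)}\,\big(n^{-1/2}+m^{-r/d-1/2}\big).
\]
For $\|\qoi\|_{C^r}\le1$, accuracy $\varepsilon\in(0,1)$ is reached with
\[
n=O\big(\varepsilon^{-2}\log(2/\delta)\big),\qquad m=O\Big(\big(\varepsilon^{-2}\log(2/\delta)\big)^{d/(2r+d)}\Big).
\]
\end{corollary}

\begin{remark}[Comparison with naive Monte Carlo]
The first term of \eqref{eq:main} is Hoeffding's bound for evaluating $\qoi$ at all $n$ samples. The bound \eqref{eq:old} saves evaluations over Monte Carlo only for $r>d/2$. Corollary~\ref{cor:general} does so for every $r\ge1$.
\end{remark}

\begin{remark}[Non-product targets]
For $\sigma=\mathrm{mix}$ and $r=k$, \eqref{eq:main} gives \eqref{eq:oldmix} for every target, without the factor $(\log m)^{d-1}$ in the first term. For the uniform source and any $r$, the rate is
\[
n^{-1/2}+m^{-r-1/2}(\log m)^{(d-1)(r+1)}.
\]
This is consistent with the rigidity statement \cite[Proposition 4.5]{GPR}, because we never use mixed regularity of $\qoi\circ\hat\Phi_n$. It shows that this rigidity does not limit the attainable rate.
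\end{remark}

\begin{remark}[One transport for all budgets]
Let $\ell^*\ge1$ be minimal with $m_{\ell^*}\ge n$. Then $\hat\Phi_n$ does not depend on the evaluation budget. Given a budget above a fixed constant, use the largest level of $\mathcal L$ that fits into it. Consecutive node counts in $\mathcal L$ differ by a bounded factor, and at level $\ell^*$ the error is already $O(n^{-1/2})$ at fixed confidence. So this single transport attains the stated rates for every such budget.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Let $\mu_a$ have density $1+a(2x_1-1)$ on $\Omega$. Put $\alpha_{\mathrm{iso}}=r/d$ and $\alpha_{\mathrm{mix}}=r$. Part (a) below combines the classical arguments of Le Cam and Bakhvalov \cite{Bak}. Part (b) applies the latter to the geometry of the sparse grid.

\begin{proposition}[Lower bounds]\label{prop:lower}
Fix $a_0\in(0,1]$ and $\Lambda\ge1$. There is $c=c(d,r,a_0,\Lambda)>0$ such that:
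\begin{enumerate}
\item[(a)] Consider any method, possibly adaptive and randomized, that uses $n$ samples and at most $m$ values of $\qoi$. For some target $\mu_a$ with $0\le a\le a_0$ and some $\|\qoi\|_{C^r_\sigma}\le1$, its error is at least $c(n^{-1/2}+m^{-\alpha_\sigma-1/2})$ with probability at least $1/12$.
\item[(b)] Consider any LtI estimator at a level $\ell\ge1$ whose transport is always $\Lambda$-Lipschitz. For the target $\mu_0$ and some $\|\qoi\|_{C^r}\le1$, its error is at least $c\,(m/(\log m)^{d-1})^{-r/d-1/2}$ with probability at least $1/12$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the samples.} Take $\qoi(x)=x_1$ and $a=a_0/\sqrt n$. The means under $\mu_0$ and $\mu_a$ differ by $a/6$. The Kullback--Leibler divergence of $\mu_a^{\otimes n}$ from $\mu_0^{\otimes n}$ is at most $na^2/3\le1/3$. By Pinsker's inequality, the two probabilities of any event differ by less than $1/2$. Under one of the two targets, the error is thus at least $a/12$ with probability at least $1/4$.

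\emph{Step 2: the evaluations.} Let $\mu=\mu_0$. Divide $\Omega$ into $N$ congruent cells, namely cubes if $\sigma=\mathrm{iso}$ and slabs orthogonal to the $x_1$-axis if $\sigma=\mathrm{mix}$. Rescale a fixed nonnegative smooth bump to each cell, with height $cN^{-\alpha_\sigma}$. In the mixed case the bump depends on $x_1$ only. Let $\qoi$ be the sum of these bumps with independent uniform signs. Then $\|\qoi\|_{C^r_\sigma}\le1$, and each bump has integral $\beta\asymp N^{-\alpha_\sigma-1}$.

Suppose the method evaluates $\qoi$ in the interior of at most $N/2$ cells. Condition on the samples, its random choices and its observations. The $K\ge N/2$ unseen signs remain independent and uniform. By symmetry and the Paley--Zygmund inequality, their sum is at least $\sqrt K/2$ with probability at least $3/32$, and at most $-\sqrt K/2$ with the same probability. Whatever the output, the error is at least $\beta\sqrt K/2\ge cN^{-\alpha_\sigma-1/2}$ with probability at least $3/32$. By averaging, the same holds for some fixed choice of signs. Taking $2m\le N\le Cm$, and then the larger of this bound and that of Step 1, proves (a).

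\emph{Step 3: Lipschitz transports.} Use $N=2^{dt}$ cubes, with $t\in\N$. In each node, replace every coordinate of level above $t$ by the nearest node of $U_t$. Each coordinate moves by at most $2^{-t}$, and no level increases. The number of resulting points is at most
\[
\sum_{|\vl|\le\ell,\ \max_il_i\le t}2^{|\vl|}\le2^{\ell/2}\sum_{\max_il_i\le t}2^{|\vl|/2}\le C2^{\ell/2}N^{1/2}.
\]
Hence the image of the sparse grid under a $\Lambda$-Lipschitz map meets at most $C2^{\ell/2}N^{1/2}$ cubes. This is at most $N/2$ for a suitable $N\asymp2^\ell\asymp m/(\log m)^{d-1}$. Step 2 now gives (b).
\end{proof}

The target class of \cite{GPR} contains $\mu_a$ for all small $a$, provided the uniform density satisfies its defining bounds strictly. Corollary~\ref{cor:general} is then minimax optimal on that class at fixed confidence, with no logarithmic gap. By (b), no estimator confined to the uniformly $C^1$-bounded vector fields of \cite{GPR} attains this exact rate.

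\section{Discussion and Outlook}\label{sec:outlook}

In dimension $d\ge2$, fixing the Clenshaw--Curtis sparse grid and learning only the transport loses nothing in the minimax rate for $C^r$ integrands. For $C^r_{\mathrm{mix}}$ integrands and $r<k$, it loses at most a power of $\log m$. Neither statement needs smoothness or product structure of the target. We have not determined the optimal logarithmic factor in the mixed case. The argument does not cover $d=1$, where every target is a product measure and \eqref{eq:oldmix} applies.

The theorem concerns attainable accuracy, and it makes no claim about the uncorrected maximum likelihood flow. The correction is constructed rather than trained. It has large derivatives in thin tubes, the constants are large, and the ODE is assumed to be solved exactly. Proposition~\ref{prop:lower}(b) shows that some growth of the derivatives is necessary for the exact rate, and the least sufficient growth remains open. When the quadrature weights may be changed, the rule \eqref{eq:Q} can be used directly. When they may not, it would be useful to know whether a training objective that includes the quadrature error finds comparable transports.

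\appendix

\section{Fourier Decay of the Sparse Grid Weights}\label{app:decay}

We use van der Corput's derivative test \cite[Theorems 5.9, 5.11 and 5.13]{Tit}. Let $q,N\ge2$ be integers, and let $F\in C^q([1,N])$ be real with $0<\lambda\le|F^{(q)}|\le B\lambda$. With $\alpha=1/(2^q-2)$,
\begin{equation}\label{eq:vdc}
\Big|\frac1N\sum_{u=1}^Ne^{\ii F(u)}\Big|\le C_{q,B}\big(\lambda^\alpha+N^{-2^{2-q}}\lambda^{-\alpha}\big)\le C_{q,B}\big(\lambda^\alpha+(N^2\lambda)^{-\alpha}\big).
\end{equation}
The second inequality holds because $2^{2-q}\ge2\alpha$.

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
\emph{Step 1: univariate weights.} On $[0,\pi]$ we have the Fourier expansion
\[
\frac\pi2\sin\theta=1-2\sum_{p\ge1}\frac{\cos2p\theta}{4p^2-1}.
\]
Compare this with \eqref{eq:cc}, using $\cos((N+2u)\theta_j)=(-1)^j\cos2u\theta_j$. For $N=2^l$ and $0<j<N$ we obtain
\begin{equation}\label{eq:asymp}
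U_l(\{x(\theta_j)\})=\frac\pi{2N}\big(\sin\theta_j+(-1)^jE_N(\theta_j)\big),
\end{equation}
where
\[
E_N(\theta)=\frac2\pi\sum_{u\in\mathbb Z}\frac{\cos2u\theta}{(N+2|u|)^2-1}
=\frac2\pi\int_0^\infty e^{-Nt}\sinh t\;\frac{\sinh2t}{\cosh2t-\cos2\theta}\dd t.
\]
The integral form follows from $(a^2-1)^{-1}=\int_0^\infty e^{-at}\sinh t\dd t$ and a geometric series. On a compact interval $I\subset(0,\pi)$, the last fraction and each of its $\theta$-derivatives are bounded uniformly in $t$. Hence $\|E_N\|_{C^k(I)}\le C_IN^{-2}$.

\emph{Step 2: a nondegenerate interval.} Let $g_i(\theta)=f_{\nu_i}(x(\theta))\sin\theta$. This is an odd, $2\pi$-periodic $C^k$ function, positive on $(0,\pi)$. It is not a polynomial, so by symmetry $g_1^{(k)}$ has no zero on some subinterval of $(0,\pi)$. On that subinterval, the lower derivatives have finitely many zeros by Rolle's theorem. Fix a compact interval $I\subset(0,\pi)$ of positive length on which $g_1'',\dots,g_1^{(k)}$ have no zeros.

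\emph{Step 3: weights of both signs.} Put $\zeta=1/(4d(k+1))$. For $h\in\{0,1,2\}$, let $\mathcal P_h$ be the set of nodes $(x(\vartheta_1),\dots,x(\vartheta_d))$ with $\vartheta\in I^d$ whose level vector satisfies
\[
|\vl|=\ell-h,\qquad\frac{\zeta\ell}{2d}\le l_i\le\frac{\zeta\ell}d\quad(2\le i\le d).
\]
For large $\ell$ we have $l_1\ge(1-\zeta)\ell$ and $\#\mathcal P_h\asymp2^\ell\ell^{d-1}\asymp m$.

Such a node receives weight in \eqref{eq:smolyak} only from the rules $U_{\vl+\va}$ with $\va\in\N_0^d$ and $|\va|\le h$. By \eqref{eq:asymp}, its weight times $2^\ell$ is
\[
H_{\vl}(\vartheta)=\Big(\frac\pi2\Big)^d\sum_{|\va|\le h}(-2)^{h-|\va|}\binom{d-1}{h-|\va|}\prod_{i=1}^df_{\nu_i}(x(\vartheta_i))\big(\sin\vartheta_i\pm E_{2^{l_i+a_i}}(\vartheta_i)\big).
\]
The sign is $-$ if $a_i=0$ and $+$ otherwise. In particular, it does not depend on $\vartheta$. By Step 1, $H_{\vl}$ converges in $C^k(I^d)$ to $(\pi/2)^d\kappa_h\prod_ig_i(\vartheta_i)$ as $\ell\to\infty$, uniformly over the admissible $\vl$, where
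\[
\kappa_h=\sum_{|\va|\le h}(-2)^{h-|\va|}\binom{d-1}{h-|\va|}.
\]
We have $\kappa_0=1$ and $\kappa_1=2-d$. For $d=2$ we have $\kappa_2=3-4=-1$. Let $\mathcal P_+=\mathcal P_0$. Let $\mathcal P_-=\mathcal P_1$ if $d\ge3$, and $\mathcal P_-=\mathcal P_2$ if $d=2$. Then $c\le\pm2^\ell w_j\le C$ on $\mathcal P_\pm$ for large $\ell$.

Choose one of the two sets, with the probabilities that make $\E w_J=0$, and draw $\xi_J$ uniformly from it. All assertions other than the Fourier decay follow.

\emph{Step 4: exponential sums.} Partition $\mathcal P_\pm$ into rows by fixing $\vl$ and $\vartheta_2,\dots,\vartheta_d$. It suffices to bound the average of $e^{\ii t2^\ell w_j}$ over each row, for $1\le|t|\le T_\ell$.

Along a row, $\vartheta_1$ runs through an arithmetic progression with $N\asymp2^{l_1}$ terms and step $\asymp1/N$. By Steps 2 and 3, $|\partial_1^qH_{\vl}|\asymp1$ on $I^d$ for $2\le q\le k$. Thus \eqref{eq:vdc} applies for each such $q$, with $\lambda\asymp|t|N^{-q}$ and $B\le C$.

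Since $(1-\zeta)(k-\zeta)\ge k-1/(4d)$, we have $T_\ell\le N^{k-\zeta}$ for large $\ell$. Take the least $q\in\{2,\dots,k\}$ with $|t|\le N^{q-\zeta}$. Then
\[
\lambda\le CN^{-\zeta}\le C|t|^{-\zeta/k}.
\]
If $q=2$, then $N^2\lambda\ge c|t|$. If $q>2$, minimality gives $N^2\lambda\ge cN^{1-\zeta}$. In both cases $N^2\lambda\ge c|t|^{\zeta/k}$. So \eqref{eq:vdc} bounds the row average by $C|t|^{-\gamma}$ with $\gamma=\zeta/(k2^k)$.
\end{proof}

\section{A Local Limit Estimate}\label{app:llt}

\begin{proof}[Proof of Lemma~\ref{lem:llt}]
Write $\phi(t)=\E e^{\ii tY}$.

\emph{Step 1: a bound on the whole frequency range.} Choose $t_0\ge1$ so that
\[
At^{-\gamma}\le\min\{1/2,(1+t^2)^{-\gamma/4}\}\qquad(t\ge t_0),
\]
and set $T_0=2t_0$. The inequality $1-\cos2x\le4(1-\cos x)$, applied to the difference of two independent copies of $Y$, gives $1-|\phi(2t)|^2\le4(1-|\phi(t)|^2)$. For $0<|t|<t_0$, choose $j$ with $t_0\le2^j|t|<2t_0$. Then
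\[
1-|\phi(t)|^2\ge\tfrac34\,4^{-j}\ge\frac{3t^2}{16t_0^2}.
\]
With $b=\min\{\gamma/4,3/(32t_0^2)\}$, it follows that
\begin{equation}\label{eq:phi}
|\phi(t)|\le(1+t^2)^{-b}\qquad(|t|\le T).
\end{equation}

\emph{Step 2: band-limited test functions.} Let $\omega_0(x)=(\sin(x/4)/(x/4))^4$. Choose $R\ge1$ so large that $\omega_-(x)=(1-x^2/R^2)\omega_0(x)$ has positive integral, and put $\omega_+(x)=2\omega_0(x/R)$. Then $\omega_-\le\mathbf 1_{[-R,R]}\le\omega_+$. Both functions are integrable, and their transforms $\hat\omega_\pm(u)=\int\omega_\pm(x)e^{-\ii ux}\dd x$ are supported in $[-1,1]$. Fourier inversion gives
\begin{equation}\label{eq:inversion}
\E\,\omega_\pm\big(T(Z_q-\tau)\big)=\frac1{2\pi T}\int_{-T}^T\hat\omega_\pm(t/T)\,e^{-\ii t\tau}\phi(t)^q\dd t.
\end{equation}
If $qb\ge1$, then \eqref{eq:phi} bounds the expression for $\omega_+$ by $\|\omega_+\|_1/(2T)$. This is the upper estimate.

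\emph{Step 3: the lower estimate.} Take $q=p$ and substitute $t=u/\sqrt p$ in \eqref{eq:inversion}:
\[
2\pi T\sqrt p\;\E\,\omega_-\big(T(Z_p-\tau)\big)=\int_\R\hat\omega_-\Big(\frac u{T\sqrt p}\Big)e^{-\ii u\tau/\sqrt p}\,\phi\Big(\frac u{\sqrt p}\Big)^p\dd u.
\]
For $pb\ge1$, \eqref{eq:phi} and Bernoulli's inequality bound the modulus of the integrand by $\|\omega_-\|_1/(1+bu^2)$. Since $\E Y=0$ and $|Y|\le A$, Taylor's formula shows that on bounded $u$-intervals the integrand differs from $\hat\omega_-(0)e^{-u^2\E Y^2/2}$ by $o(1)$ as $p\to\infty$. This is uniform in the law of $Y$, in $T\ge T_0$ and in $|\tau|\le2$. The integral is therefore at least $\hat\omega_-(0)\sqrt{2\pi}/A-o(1)$, with the same uniformity.

Fix $p$, depending only on $A$ and $\gamma$, such that the integral is at least $\hat\omega_-(0)/A$ and $(p-2)b\ge1$. The lower estimate follows with $c_1=\hat\omega_-(0)/(2\pi A\sqrt p)$.
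\end{proof}

\end{document}
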